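# Exact Convergence Exponents for Quasi-additive Minimal Graph Estimators of α-entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous quasi-additive functionals of order $\gamma$ on $n$ i.i.d. points in dimension $d\ge2$, with $\alpha=(d-\gamma)/d$. The density is Hölder continuous of order $0<\beta\le2$. It either lives on the unit cube ($q=\infty$) or has a bounded moment of order $q>\gamma/\alpha$ on $\mathbb R^d$. For $0<\gamma<d-1$ and sufficiently large Hölder and moment constants, we show that the best convergence exponent valid for all such functionals and densities is

$$\min\left\{\frac{\beta}{\beta+d}\Big(\alpha-\frac d{d+q}\Big),\ \frac1d\cdot\frac{b}{b+\min(1/\alpha,\,d/2)}\right\},\qquad b=\min(\beta,1).$$

On the cube with $\beta\le1$, this exceeds the exponent of Hero, Costa and Ma when $d-2<\gamma<d-1$, and shows that theirs is optimal for the axiomatic class when $\gamma\le d-2$. When the first term is the smaller one, it is the exact worst-case exponent of the spanning tree, tour and matching functionals, and no estimator has a better one. On the cube, for $\gamma\ge1$, we prove the same upper bound for the $k$-point minimal spanning tree, uniformly in $k$.

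**Keywords:** Euclidean functionals, Rényi entropy, adaptive partitions, heavy tails, $k$-MST, minimax rates.

## 1 Introduction

Let $\mathcal X_n$ consist of $n$ independent points with density $f$ on the unit cube. Give each edge $e$ the weight $|e|^\gamma$, where $0<\gamma<d$, and put $\alpha=(d-\gamma)/d$. After division by $n^\alpha$, the weight of the minimal spanning tree (MST), traveling salesman tour (TSP) or minimal matching converges to a constant multiple of $\int f^\alpha$ [2, 3]. Each of these graphs therefore provides an estimator of the Rényi entropy $(1-\alpha)^{-1}\log\int f^\alpha$.

Hero, Costa and Ma [1] bounded the $\mathcal L_\kappa$ error by $O(n^{-r_*})$, where

$$r_*=\frac{\alpha\beta}{\alpha\beta+1}\cdot\frac1d .$$

Their result covers every continuous quasi-additive functional that satisfies an add-one bound. It assumes $1\le\gamma\le d-1$, Hölder smoothness $\beta\le1$, and integrability of $f^{1/2-\gamma/d}$. Koo and Lee [4] bounded the mean without the add-one condition. They obtained $r_*$ for $0<\gamma<d-1$, and $\alpha\beta/(\beta+d)$ for larger $\gamma$, up to a logarithm at $\gamma=d-1$. Pál, Póczos and Szepesvári [5] applied these bounds to nearest neighbor graphs.

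This paper determines how much the quasi-additivity axioms actually imply. Proposition 2 gives an upper bound for $0<\beta\le2$, and it allows unbounded support under a moment condition. Its exponent is the smaller of two numbers, $r_0$ and $r_1$. Both are needed once the constant defining the density class is large enough.

- The exponent $r_0$ comes from regions of low density. No estimator can improve on it (Proposition 4).
- The exponent $r_1$ comes from regions where the density is large but not constant. One functional in the class attains it at one fixed density (Proposition 5).

The functional in Proposition 5 is built for the purpose. When $r_1<r_0$, our results leave room for a particular graph, such as the MST, to converge faster.

Rates for the minimal tree through $k$ of the $n$ points were posed as an open problem in [1]. Hero and Michel [6] had found the limit of a greedy approximation, and Blanchard, Jacquillat and Jaillet [7] later estimated the planar $k$-point tour within constant factors. Proposition 3 gives the limit and a rate for the exact $k$-MST, for densities on the cube and $\gamma\ge1$.

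The proofs in [1, 4] compare a sample with a locally uniform one by replacing some of its points. We also compare the two laws through their likelihood ratio. This second comparison becomes effective once the fluctuations are known to be no larger than the boundary error, which we derive from the axioms. We then adapt the cell size to the local density.

Section 2 fixes the framework. Section 3 proves the upper bound, and Section 4 extends it to $k$-point graphs. Section 5 contains the lower bounds. Two auxiliary proofs are in the Appendix.

## 2 Minimal Euclidean Graphs

Throughout, $d\ge2$ and $0<\gamma<d$. Cubes are half-open and axis-parallel. The side of a cube $Q$ is written $s_Q$, or simply $s$. Put $B_j=[-2^{j-1},2^{j-1})^d$, so that $B_0$ is the unit cube.

### 2.1 Quasi-additive Functionals

We use the framework of Redmond and Yukich [2, 3], with a general closeness exponent $0<\theta\le\min(\alpha,1/2)$. Let $L(F,Q)$ and $L^*(F,Q)$ be measurable, translation invariant functionals of a finite set $F\subset Q$. For a general $F$ they are evaluated at $F\cap Q$. The letter $M$ stands for either functional.

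- **(A1) Null condition.** $M(\emptyset,Q)=0$.
- **(A2) Sub- and superadditivity.** If $Q$ is divided into $m^d$ equal cubes $Q_i$, then
$$L(F,Q)\le\sum_iL(F,Q_i)+C_0m^{d-\gamma}s^\gamma,\qquad L^*(F,Q)\ge\sum_iL^*(F,Q_i)-C_0m^{d-\gamma}s^\gamma .$$
- **(A3) Continuity.** $|M(F,Q)-M(G,Q)|\le C_0s^\gamma|F\triangle G|^\alpha$.
- **(A4) Closeness.** $L^*\le L+C_0s^\gamma$, and for a set $\mathcal U_n$ of $n\ge1$ independent uniform points in $Q$,
$$E(L-L^*)(\mathcal U_n,Q)\le C_0s^\gamma n^{\alpha-\theta}.$$
- **(A5) Scaling.** $M(aF,aQ)=a^\gamma M(F,Q)$ for $a>0$.

Write $L\in\mathcal C_\theta$ if these hold for some $L^*$ and $C_0$. The limit $c_L=\lim EL(\mathcal U_n,B_0)/n^\alpha$ then exists [4, Thm. A].

The axioms used in [1] are those of $\mathcal C_{1/d}$, together with the add-one bound

$$|EL(\mathcal U_{n+1},B_0)-EL(\mathcal U_n,B_0)|\le Cn^{\alpha-1}.\tag{1}$$

The MST, TSP and matching functionals have $c_L>0$. They belong to $\mathcal C_\theta$ with

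$$\theta=\min(1/d,\alpha)\ \text{ if }\gamma\ne d-1,\qquad\text{any }\theta<1/d\ \text{ if }\gamma=d-1,\tag{2}$$

and the MST satisfies (1) [4, Thm. 2].

Call a partition $\mathcal P$ of $Q_0$ *dyadic* if it arises from finitely many bisections of a cube into $2^d$ equal cubes. One bisection costs $C_02^{d-\gamma}s^\gamma$ in (A2), and it raises $\sum s_Q^\gamma$ by $(2^{d-\gamma}-1)s^\gamma$. Together with (A4), this gives

$$\sum_{Q\in\mathcal P}\big(L^*(F,Q)-Cs_Q^\gamma\big)\le M(F,Q_0)\le\sum_{Q\in\mathcal P}\big(L(F,Q)+Cs_Q^\gamma\big).\tag{3}$$

For any partition of $Q_0$ into cubes and any $x_Q\ge0$, Hölder's inequality gives

$$\sum_Qs_Q^\gamma x_Q^\alpha\le s_{Q_0}^\gamma\Big(\sum_Qx_Q\Big)^\alpha.\tag{4}$$

### 2.2 Densities and Exponents

For $0<\beta\le1$, let $\Sigma_d(\beta,K)$ be the functions $h$ on $\mathbb R^d$ with $|h(y)-h(x)|\le K|y-x|^\beta$. For $1<\beta\le2$, require instead that $h$ be differentiable and

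$$|h(y)-h(x)-\nabla h(x)\cdot(y-x)|\le K|y-x|^\beta .$$

For $\gamma/\alpha<q<\infty$, let $\mathcal F_q$ be the densities in $\Sigma_d(\beta,K)$ with $\int|x|^qf\le K$. Let $\mathcal F_\infty$ be the densities $h1_{B_0}$ with $0\le h\in\Sigma_d(\beta,K)$. For $\beta\le1$ this includes every density that satisfies the Hölder condition on the cube, as one sees by composing it with the projection onto the closed cube.

Set $L(\mathcal X_n)=L(\mathcal X_n,B_J)$, where $J\ge0$ is minimal with $\mathcal X_n\subset B_J$. For the classical graphs the choice of enclosing cube is irrelevant. Define

$$\mathcal R_n(L)=\sup_{f\in\mathcal F_q}\Big\|\frac{L(\mathcal X_n)}{n^\alpha}-c_L\int f^\alpha\Big\|_\kappa,\qquad1\le\kappa<q/\gamma .$$

With $b=\min(\beta,1)$ and $\tau=\min(\theta/\alpha,1/2)$, the exponents are

$$r_0=\frac\beta{\beta+d}\Big(\alpha-\frac d{d+q}\Big),\qquad r_1=\frac{\theta b}{b+d\tau},\qquad r=\min(r_0,r_1).$$

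Constants $C,c>0$ may depend on the fixed parameters, including $C_0$, $K$ and the order of a moment. They do not depend on $n$ or on $f\in\mathcal F_q$.

We use two standard inequalities. The Marcinkiewicz–Zygmund inequality gives $\|\sum_{i\le m}\xi_i\|_p\le C_p\sqrt m\,\|\xi_1\|_p$ for centered i.i.d. variables and $p\ge2$. Kiefer's inequality [8] gives, for a sample from any law $\mu$,

$$\Big\|\sup_R\big||\mathcal X_n\cap R|-n\mu(R)\big|\Big\|_p\le C_{p,d}\sqrt n,\tag{5}$$

where $R$ ranges over axis-parallel boxes.

## 3 Convergence Rate Upper Bounds

Up to and including Proposition 1, we assume only (A1)–(A4), with $\theta<1/2$. Section 4 will need this freedom from (A5). Side lengths in this section are integer powers of two. We write $\Pi_g$ for a Poisson process with intensity $g$.

### 3.1 Moment Bounds for Constant Intensity

The first lemma controls every moment at the scale of the boundary error. Its statement about the mean is the usual subadditivity argument, as in [4, Lemma 1]. A finer multiscale comparison of boundary errors and fluctuations, for planar problems, appears in Su [9].

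**Lemma 1** *The limit $\Psi(t)=\lim_j2^{-jd}EL(\Pi_t,B_j)$ exists. It satisfies $\Psi(0)=0$ and $|\Psi(t)-\Psi(t')|\le C_0|t-t'|^\alpha$. For every $1\le p<\infty$, with $N=ts^d$,*

$$\|M(\Pi_t,Q)-\Psi(t)s^d\|_p\le Cs^\gamma(1+N)^{\alpha-\theta}.$$

*Proof:* Put $e(s)=s^{-d}EL(\Pi_t,Q)$, and define $e^*(s)$ likewise. By (A2),

$$e(ms)\le e(s)+C_0s^{\gamma-d},\qquad e^*(ms)\ge e^*(s)-C_0s^{\gamma-d}.\tag{6}$$

By (A4) and Jensen's inequality, $|e(s)-e^*(s)|\le C_0s^{\gamma-d}(1+N)^{\alpha-\theta}$. This tends to zero as $s\to\infty$. Letting $m\to\infty$ through powers of two in (6) therefore shows that the limit exists and that

$$|EM(\Pi_t,Q)-\Psi(t)s^d|\le Cs^\gamma(1+N)^{\alpha-\theta}.\tag{7}$$

The continuity of $\Psi$ follows from (A3), by superposition of Poisson processes.

Since $|M(F,Q)|\le C_0s^\gamma|F|^\alpha$, the moment bound holds on any bounded range of $N$. For $p\ge2$ and $N\ge1$, let

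$$v(s)=\max_M\frac{\|M(\Pi_t,Q)-\Psi(t)s^d\|_p}{s^\gamma N^{\alpha-\theta}}.$$

Let $m$ be a power of two and suppose $N\ge m^d$. Apply (3) to the division of $Q$ into $m^d$ equal cubes. The denominator for a subcube is $m^{d\theta-d}$ times the denominator for $Q$.

After normalization, the biases (7) and the terms $Cs_Q^\gamma$ contribute at most $Cm^{d\theta}$. The centered terms in each sum are i.i.d. Hence

$$v(s)\le Cm^{d\theta}+C_pm^{d\theta-d/2}v(s/m).$$

As $\theta<1/2$, we can fix $m$ so that the last coefficient is at most $1/2$. Iterating down to $1\le N<m^d$ shows that $v$ is bounded. □

### 3.2 Moment Bounds for Nearly Constant Intensity

**Lemma 2** *Let $t\ge0$ and $N=ts^d$. Suppose that $g\ge0$ satisfies $s^d|g-t|\le A(1+N)^{1-\tau}$ on $Q$. Then, with $C$ depending also on $A$,*

$$\Big\|M(\Pi_g,Q)-\int_Q\Psi(g)\Big\|_p\le Cs^\gamma(1+N)^{\alpha-\theta}.$$

*Proof:* If $N<1$, both terms are $O(s^\gamma)$ in $\mathcal L_p$. Assume $N\ge1$ and put $W(F)=M(F,Q)-\Psi(t)s^d$. We first show that

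$$\|W(\Pi_g)\|_p\le Cs^\gamma N^{\alpha-\theta}.\tag{8}$$

Suppose $\tau=\theta/\alpha$. Couple $\Pi_g$ and $\Pi_t$ so that the size of their symmetric difference is Poisson with mean $\int_Q|g-t|\le CN^{1-\tau}$. By (A3),

$$\|W(\Pi_g)-W(\Pi_t)\|_p\le Cs^\gamma N^{\alpha(1-\tau)}=Cs^\gamma N^{\alpha-\theta},$$

and Lemma 1 gives (8).

Suppose $\tau=1/2$. The likelihood ratio $Z$ of $\Pi_g$ with respect to $\Pi_t$ satisfies

$$EZ(\Pi_t)^2=\exp\int_Q\frac{(g-t)^2}t\le e^{2A^2}.$$

By Cauchy–Schwarz, $E|W(\Pi_g)|^p\le e^{A^2}(E|W(\Pi_t)|^{2p})^{1/2}$. Lemma 1 again gives (8).

Finally, for each $x\in Q$ the constant intensity $g(x)$ also satisfies the hypothesis. Applying (8) and (7) to it yields $s^d|\Psi(g(x))-\Psi(t)|\le Cs^\gamma N^{\alpha-\theta}$. Average this over $x\in Q$. □

### 3.3 Convergence Rate for Hölder Densities

Enlarge $K$ if necessary so that $K>2^{\beta+d+1}$. Set

$$t_0=(nK)^{d/(\beta+d)},\qquad a_1=r_1\frac{\beta+d}\beta,\qquad a=\min(\alpha,a_1).$$

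**Proposition 1** *Let $Q_0$ have side $S\ge1/2$, and suppose the density $f$ agrees on $Q_0$ with a nonnegative member of $\Sigma_d(\beta,K)$. Put $N_0=n\int_{Q_0}f$ and*

$$\mathcal E(Q_0)=S^\gamma\Big(1+\min\big\{N_0^\alpha,\ N_0^{\alpha-a}(t_0S^d)^a\big\}\Big).$$

*There is a deterministic dyadic partition $\mathcal P$ of $Q_0$, not depending on the functional, such that*

$$\sum_{Q\in\mathcal P}s_Q^\gamma+\Big\|\sum_{Q\in\mathcal P}M(\mathcal X_n,Q)-\int_{Q_0}\Psi(nf)\Big\|_p\le C\mathcal E(Q_0).$$

*Proof:* If $N_0\le t_0S^d$, take $\mathcal P=\{Q_0\}$. The claim then follows from $|M|\le C_0S^\gamma|F|^\alpha$, $|\Psi(t)|\le C_0t^\alpha$ and Jensen's inequality. Assume from now on that $N_0>t_0S^d$.

*The partition.* Let $g=nf$ and $\zeta=1-\tau\beta/b\in[0,1)$. For a cube $Q$ write $N=\int_Qg$ and $u=nKs^{\beta+d}$. Starting from $Q_0$, bisect a cube whenever $u>(1+N)^\zeta$. The root is bisected because there $u>2n$. The process ends because $u\le1$ for small $s$.

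The parent of a final cube has at least as much mass as that cube. So every final cube satisfies

$$2^{-\beta-d}(1+N)^\zeta<u\le(1+N)^\zeta.\tag{9}$$

*Lemma 2 applies to each cell.* Let $t=N/s^d$, and choose $x\in Q$ with $g(x)=t$. If $\beta\le1$, then $s^d|g-t|\le Cu\le C(1+N)^{1-\tau}$ on $Q$.

If $\beta>1$, nonnegativity of the extension gives $0\le t-y|\nabla g(x)|+nKy^\beta$ for all $y>0$. It follows that $|\nabla g(x)|\le2(nK)^{1/\beta}t^{1-1/\beta}$, which is Glaeser's inequality. Therefore

$$s^d|g-t|\le C\big(u^{1/\beta}N^{1-1/\beta}+u\big)\le C(1+N)^{1-\tau}.$$

*Summing over cells.* We have $t_0s^d=u^{d/(\beta+d)}$ and $1-\zeta d/(\beta+d)=\theta/a_1$. The left side of (9) thus gives

$$t_0s^d\ge c,\qquad\frac{1+N}{t_0s^d}\le C(1+N)^{\theta/a_1}.$$

Raise the second inequality to the power $a\le a_1$, and then use the first. The result is

$$s^\gamma(1+N)^{\alpha-\theta}\le Ct_0^a\,(s^d)^{1-\alpha+a}(N+t_0s^d)^{\alpha-a}.$$

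By Hölder's inequality, the sum over $\mathcal P$ is at most

$$CS^\gamma(t_0S^d)^a(N_0+t_0S^d)^{\alpha-a}\le C\mathcal E(Q_0).$$

This bounds $\sum s_Q^\gamma$. With Lemma 2, it also proves the proposition for $\Pi_g$ in place of $\mathcal X_n$.

*Fixed sample size.* Realize $\mathcal X_n\cap Q_0$ and $\Pi_g\cap Q_0$ as initial segments of one i.i.d. sequence. Their lengths are binomial and Poisson, both with mean $N_0\ge1$. By (A3) and (4), the two sums over $\mathcal P$ differ by at most $CS^\gamma N_0^{\alpha/2}$ in $\mathcal L_p$. Since $\beta\le d$, we have $t_0S^d\ge n^{1/2}\ge N_0^{1/2}$. Hence $S^\gamma N_0^{\alpha/2}\le\mathcal E(Q_0)$. □

For $f\in\mathcal F_\infty$ we may take $Q_0=B_0$, and then

$$\mathcal E(B_0)\le Cn^{\alpha-a\beta/(\beta+d)}=Cn^{\alpha-r}.\tag{10}$$

For unbounded support we sum over dyadic shells, a device used by Rhee [10] for the law of large numbers.

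**Proposition 2** *Let $d\ge2$, $0<\gamma<d$, $0<\beta\le2$, $\gamma/\alpha<q\le\infty$ and $1\le\kappa<q/\gamma$. Let $L\in\mathcal C_\theta$, where $\theta\le\alpha$ and $\theta<1/2$. Then for $n\ge2$,*

$$\mathcal R_n(L)\le Cn^{-\min(r_0,r_1)},$$

*with an extra factor $\log n$ if $q<\infty$ and $r_0=r_1$.*

*Proof:* By (A3) and (A5), $\Psi(t)=c_Lt^\alpha$. For $q=\infty$, combine (3), Proposition 1 and (10).

Let $q<\infty$. Tile $B_0$ by cubes of side $1/2$, and tile each $B_j\setminus B_{j-1}$ by cubes of side $2^{j-2}$. There are boundedly many tiles of each size, and those inside $B_J$ form a dyadic partition of $B_J$. By Markov's inequality, a tile of side $S$ has $N_0\le CnS^{-q}$.

Refine the tiles with $S\le n^{1/q}$ as in Proposition 1, and apply (3) in $B_J$. The sums of $L$ and $L^*$ may be extended to all tiles, because the tiles outside $B_J$ contain no sample point.

For a tile with $S>n^{1/q}$ we have $N_0\le C$. Hence

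$$\|M(\mathcal X_n,Q_0)\|_\kappa+\int_{Q_0}|\Psi(nf)|\le CS^\gamma\big(N_0^{1/\kappa}+N_0^\alpha\big).$$

These terms sum to $O(n^{\gamma/q})$, since $q/\kappa>\gamma$ and $q\alpha>\gamma$. The terms $Cs_Q^\gamma$ in (3) from these tiles total at most $C2^{J\gamma}$. Its $\mathcal L_\kappa$ norm is also $O(n^{\gamma/q})$, because $E\max_i|X_i|^q\le nK$.

It remains to sum $\mathcal E(Q_0)$ over the smaller tiles. Put $a_0=\alpha-d/(d+q)\in(0,\alpha)$ and $z=S^{d+q}$. The sum is at most

$$Cn^{\gamma/q}+Cn^\alpha\sum_Sz^{-a_0}\min\big(1,\ zn^{-\beta/(\beta+d)}\big)^a .$$

The last series is geometric on either side of $z=n^{\beta/(\beta+d)}$. It is $O(n^{-\min(a_0,a)\beta/(\beta+d)})=O(n^{-r})$, with an extra logarithm if $a=a_0$. Finally, $\alpha-\gamma/q=a_0(d+q)/q\ge r$. □

### 3.4 Discussion

1. Take $\theta=1/d$, $q=\infty$, $\beta\le1$ and $\gamma<d-1$. Then $r_0>r_*$, and
$$r_*=\frac{\beta}{d(\beta+1/\alpha)},\qquad r_1=\frac\beta{d(\beta+\min(1/\alpha,d/2))}.$$
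Thus $r>r_*$ exactly when $\gamma>d-2$. For $d=3$, $\gamma=3/2$ and $\beta=1$, the exponent rises from $1/9$ to $1/8$.

2. For $\theta=1/2$, which is the usual value in the plane, apply Proposition 2 with a slightly smaller $\theta$. This loses an arbitrarily small power of $n$, and it loses nothing if $r_0<r_1$.

3. For $q=\infty$ every moment is allowed. Markov's inequality and the Borel–Cantelli lemma then give an almost sure error $O(n^{-r+\epsilon})$ for every $\epsilon>0$.

## 4 Convergence Rates for $k$-point Graphs

In this section $q=\infty$. Define

$$L^{(k)}(F)=\min\{L(G,B_0):G\subseteq F,\ |G|\ge k\}.$$

For spanning trees this is the weight of the $k$-MST, since surplus leaves can be deleted. We need closeness to hold for all subsets at once:

$$E\max_{G\subseteq\mathcal U_n}(L-L^*)(G,B_0)\le C_0n^{\alpha-\theta}.\tag{11}$$

**Lemma 3** *For $1\le\gamma<d$, the MST and its boundary-rooted dual satisfy (11) with $\theta$ as in (2).*

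The proof is in the Appendix.

Following Aldous's treatment of the mean-field problem [11], we charge a price $\lambda\ge0$ for each omitted point:

$$M_\lambda(F,Q)=\min_{G\subseteq F}\{M(G,Q)+\lambda|F\setminus G|\},\qquad F\subset Q .$$

**Lemma 4** *Let $L\in\mathcal C_\theta$ satisfy (11). Then $(L_\lambda,L^*_\lambda)$ satisfies (A1)–(A4) with constants independent of $\lambda$. Its limit function is $\Psi_\lambda(t)=t^\alpha\psi(\lambda t^{\gamma/d})$, where $\psi$ is bounded, continuous, concave and nondecreasing, with $\psi(\infty)=c_L$.*

*Proof:* Conditions (A1) and (A2) pass to the minima, and (A4) follows from (11) and scaling. For (A3), given $G\subseteq F$ and another set $F'$, take $G'=(G\cap F')\cup(F'\setminus F)$. Then $F'\setminus G'\subseteq F\setminus G$ and $G\triangle G'\subseteq F\triangle F'$.

For real $s>0$, put $e(s;t,\lambda)=s^{-d}EL_\lambda(\Pi_t,sB_0)$. By (A5),

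$$e(s;t,\lambda)=y^{\gamma-d}e(s/y;\,y^dt,\,y^{-\gamma}\lambda).\tag{12}$$

Also $|e|\le C_0t^\alpha$, and changing $(t,\lambda)$ to $(t',\lambda')$ changes $e$ by at most $C_0|t-t'|^\alpha+t|\lambda-\lambda'|$. So for fixed $t$ and $\lambda$, we have $e(s)-e(s/y)\to0$ as $y\to1$, uniformly in $s$.

Inequality (6) holds for every real side and every integer $m$. It now gives $\limsup_{s\to\infty}e(s)\le e(s_0)+C_0s_0^{\gamma-d}$ for every $s_0$. Hence $e(s)$ converges along all real $s$. Taking $y=t^{-1/d}$ in (12) gives the formula, with $\psi(\lambda)=\Psi_\lambda(1)$.

The function $\psi$ inherits boundedness, Lipschitz continuity, concavity and monotonicity from $e$. Its limit is $c_L$ because

$$0\le L-L_\lambda\le\sup_{j\ge0}(C_0s^\gamma j^\alpha-\lambda j)\le Cs^d\lambda^{-\alpha/(1-\alpha)}.\qquad\square$$

**Proposition 3** *Let $L\in\mathcal C_\theta$ satisfy (11), where $\theta\le\alpha$ and $\theta<1/2$. Let $0<\beta\le2$, $f\in\mathcal F_\infty$ and $1\le\kappa<\infty$. Put*

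$$\Gamma(f,\vartheta)=\sup_{\lambda\ge0}\Big\{\int f^\alpha\psi(\lambda f^{\gamma/d})-\lambda(1-\vartheta)\Big\}.$$

*Then, uniformly in $1\le k\le n$,*

$$\big\|L^{(k)}(\mathcal X_n)/n^\alpha-\Gamma(f,k/n)\big\|_\kappa\le Cn^{-r}.$$

*Proof:* We may assume that $n$ is large. Since $\Gamma(f,1)=c_L\int f^\alpha$, the case $k=n$ is Proposition 2. So let $j=n-k\ge1$.

Put $\delta=n^{\alpha-r}$, and let $\mathcal P$ be the partition of $B_0$ from Proposition 1. Define

$$\phi(\lambda)=\sum_{Q\in\mathcal P}L_\lambda(\mathcal X_n,Q)-\lambda j,\qquad\bar\phi(\lambda)=\int\Psi_\lambda(nf)-\lambda j .$$

Both functions are continuous and concave on $[0,\infty)$, and both tend to $-\infty$. By Lemma 4, the maximum of $\bar\phi$ is $T=n^\alpha\Gamma(f,k/n)$. Let $\lambda_0$ attain it. Proposition 1, (3) and (10) give, for each $\lambda$ and $p$,

$$\|\phi(\lambda)-\bar\phi(\lambda)\|_p+\|L_\lambda(\mathcal X_n,B_0)-\lambda j-\bar\phi(\lambda)\|_p\le C_p\delta.\tag{13}$$

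Since $L^{(k)}(\mathcal X_n)\ge L_{\lambda_0}(\mathcal X_n,B_0)-\lambda_0j$, this proves the required lower estimate. The upper estimate takes three steps.

*The maximum of $\phi$.* For $\eta>0$, let $[\lambda_-,\lambda_+]=\{\bar\phi\ge T-\eta\}$, with midpoint $\lambda_1$. Suppose that $|\phi-\bar\phi|<\eta/2$ at $\lambda_0$, $\lambda_1$ and $\lambda_\pm$. Then $\phi(\lambda_+)<\phi(\lambda_0)$, and the same holds at $\lambda_-$ unless $\lambda_-=0$. So $\phi$ attains its maximum in this interval. By concavity,

$$\max\phi\le2\phi(\lambda_1)-\min\{\phi(\lambda_-),\phi(\lambda_+)\}\le T+3\eta .$$

Thus (13) gives $P(\max\phi>T+3\eta)\le C_p(\delta/\eta)^p$. Taking $p=\kappa+1$, we obtain $\|(\max\phi-T)_+\|_\kappa\le C\delta$.

*A feasible subset.* This step is the one-constraint case of the Shapley–Folkman argument. Let $\lambda$ maximize $\phi$. In each cell choose a largest minimizer $G_Q^+$ and a smallest minimizer $G_Q^-$ for $L_\lambda$. The one-sided derivatives of $\phi$ show that the sets $G_Q^+$ omit at most $j$ points in all. If $\lambda>0$, they also show that the sets $G_Q^-$ omit at least $j$.

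If $\lambda=0$, keep the sets $G_Q^+$. Otherwise switch cells one at a time from $G_Q^+$ to $G_Q^-$, stopping before the number $j'$ of omitted points would exceed $j$. Either $\lambda(j-j')=0$, or the next cell $Q$ satisfies

$$\lambda(j-j')\le\lambda(|G_Q^+|-|G_Q^-|)=L(G_Q^+,Q)-L(G_Q^-,Q).$$

The chosen sets have total weight $\phi(\lambda)+\lambda(j-j')$. By (3) and (A3),

$$L^{(k)}(\mathcal X_n)\le\max\phi+C\delta+C\max_{Q\in\mathcal P}s_Q^\gamma|\mathcal X_n\cap Q|^\alpha .$$

*The largest cell.* The density takes the value $1$ somewhere in $B_0$. So $f\le C$, by the Hölder condition and, if $\beta>1$, Glaeser's inequality. By (5), the last maximum has $\mathcal L_\kappa$ norm at most $Cn^\alpha\max s_Q^d+Cn^{\alpha/2}$.

If $ns^d\ge1$, then (9) gives $ns^{\beta+d}\le C(ns^d)^\zeta$. This means $s^d\le Cn^{-d\tau/(b+d\tau)}\le Cn^{-r_1}$. The same bound is immediate if $ns^d<1$. As $r\le r_0\le\alpha/2$, both terms are $O(\delta)$. □

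## 5 Convergence Rate Lower Bounds

In this section $K\ge K_0(d,\beta,q)$ is sufficiently large, and $\theta=1/2$ is allowed.

### 5.1 Regions of Low Density

We use mixtures with matching moments, a method of Lepski, Nemirovski and Spokoiny [12]. Han, Jiao, Weissman and Wu [13] applied it to small bumps in order to bound the minimax risk for Shannon entropy.

**Proposition 4** *Let $0<\beta\le2$ and $\gamma/\alpha<q\le\infty$. Every $L\in\mathcal C_\theta$ with $c_L\ne0$ satisfies $\mathcal R_n(L)\ge cn^{-r_0}$ for all large $n$. Moreover, for each $\epsilon>0$ and all large $n$,*

$$\inf_{\hat I}\sup_{f\in\mathcal F_q}E\Big|\hat I-\int f^\alpha\Big|\ge n^{-r_0-\epsilon},$$

*where the infimum is over all estimators.*

*Proof:* Fix an integer $\ell\ge1$. For $0\le i\le\ell+1$, list the number $i/(\ell+1)$ with multiplicity $\binom{\ell+1}i$. Put the entries with even $i$ in a vector $z$, and those with odd $i$ in a vector $z'$. Both vectors have length $2^\ell$.

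Differences of order $\ell+1$ annihilate polynomials of degree at most $\ell$. So $z$ and $z'$ have equal power sums through degree $\ell$. On the other hand $\sum z_i^\alpha\ne\sum(z_i')^\alpha$, because the derivative of order $\ell+1$ of $x^\alpha$ has no zero on $(0,\infty)$.

For $0<\eta\le1$ put $h=(\eta/n)^{1/(\beta+d)}$. If $q=\infty$, let $V=[0,1/2)^d$ and $S=1/2$. Otherwise let $V$ be a tile from the proof of Proposition 2 whose side satisfies $S^{d+q}h^\beta\asymp1$. Place order $(S/h)^d$ disjoint cubes of side $h$ in $V$, arranged in groups of $2^\ell$.

Fix a smooth density $\varphi$ supported inside $B_0$. On a small cube with center $x_i$, place the bump $z_ih^\beta\varphi((x-x_i)/h)$, using a permutation of $z$ within each group. The bumps have total mass $w\asymp S^dh^\beta$, which tends to zero. Give the remaining mass to a fixed smooth density supported in $[-1/2,0)^d$. Construct a second family in the same way from $z'$.

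All these densities lie in $\mathcal F_q$, with $K_0$ independent of $\ell$ and $\eta$. The integral $\int f^\alpha$ is constant on each family, and the two values differ by

$$D\asymp S^dh^{\alpha\beta}\asymp S^\gamma w^\alpha\asymp(\eta/n)^{r_0}.$$

The implied constants do not depend on $\eta$.

Now choose the permutations independently and uniformly. The group masses are the same in both families, so we may assign the observations to the same groups in both. Suppose a group receives $j\le\ell$ observations. The probability that they fall in prescribed small cubes is a symmetric polynomial of degree $j$ in the heights, divided by the $j$th power of their sum. It is therefore the same for $z$ and $z'$.

Consequently the two samples can be coupled to agree except in groups with more than $\ell$ observations. Each group has mass $O(\eta/n)$. The expected number of observations on which the samples disagree is thus at most $Cnw\eta^\ell$.

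For the first claim take $\ell=1$. The two samples have the same enclosing cube $B_J$, of side $O(S)$. By (A3) and Jensen's inequality, the two mixture means of $L/n^\alpha$ differ by at most $CS^\gamma(w\eta)^\alpha\le C\eta^\alpha D$. The targets differ by $|c_L|D$. For a small fixed $\eta$, some density must therefore have bias at least $cD$.

For the second claim take $\eta=n^{-\epsilon}$ and $\ell>1/\epsilon$. The samples then agree with probability tending to one. So every estimator has worst-case risk at least $D/4$, which exceeds $n^{-r_0-\epsilon}$ for large $n$. □

### 5.2 An Extremal Functional

For a sample from a law $\mu$, let $\Delta(x,s)$ be the supremum of $\big||\mathcal X_n\cap R|-n\mu(R)\big|$ over boxes $R\subseteq x+[-s,s]^d$. The next lemma is proved in the Appendix.

**Lemma 5** *(i) Suppose $\mu$ has a bounded density. For $\eta\ge0$ and $y,\sigma>0$, with $C$ depending on $d$ and that bound,*

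$$P\big(\Delta(x,s)>yns^{d+\eta}\text{ for some }s\ge\sigma\big)\le\frac C{y^2n\sigma^{d+2\eta}}.$$

*(ii) There is a density $f_*\in\mathcal F_q$ supported in $B_0$, infinitely differentiable if $\beta\ge1$, such that every cube $Q\subseteq B_0$ meeting $B_{-2}$ satisfies*

$$\int_Qf_*\ge c_0s^d,\qquad\sup_Qf_*-\inf_Qf_*\ge c_0s^b .$$

The functional below charges each cell for its boundary and for any visible imbalance of its points. It then selects the cheapest partition.

**Proposition 5** *Let $0<\theta\le\min(\alpha,1/2)$ and $0<\beta\le2$. There is a nonnegative $H\in\mathcal C_\theta$, satisfying the add-one bound (1), such that $c_H=0$ and*

$$EH(\mathcal X_n)\ge cn^{\alpha-r_1}$$

*for samples from $f_*$ and all large $n$.*

*Proof:* Fix an integer $m$ so large that, for every $s$, the oscillation of $f_*$ on a cube of side $s/m$ is at most $c_0s^b/4$. Given $F$ and $Q$, let $N=|F\cap Q|$, and let $N_i$ be the counts in the $m^d$ equal subcubes of $Q$. Put

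$$D=\sum_i(N_i-N/m^d)^2\le N^2,\qquad\nu=\theta/\tau=\max(\alpha,2\theta)\le1,$$

$$U(N,D)=(1+N)^{\alpha-\nu}\big(D+(1+N)^{2-2\tau}\big)^{\nu/2}.$$

Then

$$\max\big\{(1+N)^{\alpha-\theta},\ (1+N)^{\alpha-\nu}D^{\nu/2}\big\}\le U\le2(1+N)^\alpha.\tag{14}$$

Define

$$H(F,Q_0)=\inf_{\mathcal P}\sum_{Q\in\mathcal P}s_Q^\gamma U(N_Q,D_Q)-s_{Q_0}^\gamma,\qquad H^*=0.$$

Here $\mathcal P$ ranges over the countably many partitions obtained by finitely many divisions of a cube into equal cubes.

*The axioms.* We have $U\ge1=U(0,0)$ and $\sum s_Q^\gamma\ge s_{Q_0}^\gamma$. So $H\ge0$ and (A1) holds. Joining partitions of the subcubes proves (A2), and (A5) is immediate.

For $n$ uniform points, $ED\le n\le(1+n)^{2-2\tau}$. The trivial partition and Jensen's inequality give $EH\le Cs^\gamma n^{\alpha-\theta}$. This proves (A4) and $c_H=0$.

For (A3), write $U=x^{\alpha-\nu}y^\nu$, where $x=1+N$ and $y=(D+x^{2-2\tau})^{1/2}\le2x$. Adding $j$ points changes $y$ by at most $2j$. If $j\ge x$, both values of $U$ are $O(j^\alpha)$. If $j<x$, their difference is at most

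$$C\big(x^{\alpha-\nu}j^\nu+x^{\alpha-1}j\big)\le Cj^\alpha .$$

Summing over any partition by (4) proves (A3).

*The add-one bound.* Adding a uniform point to a cell changes $D$ by $1-m^{-d}$ in conditional mean. Removing a uniformly chosen point of the cell changes it by $1-m^{-d}-2D/N$ in conditional mean. The function $U$ is increasing and concave in $D$. So in both cases its mean increase is at most

$$U(N\pm1,D+1)-U(N,D)\le\frac{CU(N,D)}{1+N}\le C(1+N)^{\alpha-1}.$$

The first inequality uses $(1+N)^{2-2\tau}\ge1+N$.

Start from a nearly optimal partition for $\mathcal U_{n+1}$, and remove a random point. By (4), the mean increase in its cost is at most

$$\frac C{n+1}\sum_Qs_Q^\gamma N_Q^\alpha\le Cn^{\alpha-1}.$$

Next start from a nearly optimal partition for $\mathcal U_n$, and add a uniform point. The conditional mean increase is at most

$$C\sum_Qs_Q^{d+\gamma}(1+N_Q)^{\alpha-1}\le Cn^{\alpha-1}\int_{B_0}Y(x)^{1-\alpha}dx,\qquad Y(x)=\sup_{x\in Q\subseteq B_0}\frac{ns_Q^d}{1+N_Q}.$$

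If $Y(x)>y\ge2$, some cube containing $x$ has $ns^d>y$ and $N_Q<ns^d/2$. By Lemma 5(i), this event has probability at most $C/y$. Hence $EY(x)^{1-\alpha}\le C$, and (1) follows.

*The lower bound.* Now sample from $f_*$, and fix $x\in B_{-2}$. By Lemma 5(ii) and the choice of $m$, every cube $Q\subseteq B_0$ containing $x$ has two subcubes whose masses differ by at least $4c_1s^{d+b}$, where $c_1=c_0/(8m^d)$. Set

$$\sigma_0=An^{-1/d},\qquad\sigma_1=An^{-\tau/(b+d\tau)}\ge\sigma_0 .$$

Since $\tau\le1/2$, we have $n\sigma_1^{d+2b}\ge A^{d+2b}$. For a large fixed $A$, Lemma 5(i) shows that with probability at least $1/2$,

$$\Delta(x,s)\le c_0ns^d/2\quad(s\ge\sigma_0),\qquad\Delta(x,s)\le c_1ns^{d+b}\quad(s\ge\sigma_1).$$

On this event, (14) bounds the cost per unit volume of every cube $Q\subseteq B_0$ containing $x$.

- If $s\le\sigma_0$, then $s^{\gamma-d}U\ge cn^\alpha$.
- If $\sigma_0<s\le\sigma_1$, then $1+N\asymp ns^d$. So $s^{\gamma-d}U\ge cn^\alpha(n\sigma_1^d)^{-\theta}\ge cn^{\alpha-r_1}$.
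- If $s>\sigma_1$, then also $\sqrt D\ge c_1ns^{d+b}$. So $s^{\gamma-d}U\ge cn^\alpha\sigma_1^{b\nu}\ge cn^{\alpha-r_1}$.

Finally,

$$H(\mathcal X_n)+1\ge\int_{B_{-2}}\inf_{Q\ni x}s_Q^{\gamma-d}U(N_Q,D_Q)\,dx .$$

Take expectations, and note that $r_1<\alpha$. □

**Corollary 1** *Let $0<\beta\le2$, $\gamma/\alpha<q\le\infty$, $1\le\kappa<q/\gamma$ and $K\ge K_0$.*

*(i) Let $0<\gamma<d-1$ and $\theta=1/d$. Then $r$ is the supremum of the exponents $\rho$ for which $\mathcal R_n(L)=O(n^{-\rho})$ holds for every $L\in\mathcal C_\theta$. This remains true if $L$ is required to satisfy (1).*

*(ii) For any admissible $\gamma$ and $\theta$ with $r_0<r_1$, every $L\in\mathcal C_\theta$ with $c_L\ne0$ satisfies $\mathcal R_n(L)\asymp n^{-r_0}$.*

*Proof:* The upper bounds follow from Proposition 2 and point 2 of Section 3.4. For the lower bounds in (i), apply Proposition 4 to the MST and Proposition 5 to $H$. For (ii), apply Proposition 4 to $L$. □

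### 5.3 Discussion

1. Corollary 1(ii) gives the exact worst-case order for the MST, TSP and matching in several ranges. One is $\gamma\ge d-1$ and $\beta<2$, with any admissible $q$; this includes the ordinary planar problems. Another is $\gamma=1$, $\beta\le1$ and $d/(d-1)<q\le d$, in every dimension $d\ge3$. Indeed, there
$$r_0<\frac\beta d\Big(\alpha-\frac12\Big)<\frac\beta d\cdot\frac\alpha{1+\alpha}\le r_1 .$$

2. Let $q=\infty$, $\beta\le1$ and $\gamma\le d-2$, and let $L$ be the MST. For a large constant $A$, the functional $L+AH$ has the same limit as $L$, satisfies (1), and has error of exact order $n^{-r_*}$. Here $f_*$ can be chosen bounded below on the cube, so the integrability condition of [1] holds too. Any better exponent for the classical graphs must therefore use more than these axioms.

3. Both [1] and [5] ask about smoothness beyond $\beta=1$. On the cube, $r$ continues to increase with $\beta$ as long as $r_0<r_1$. At $\beta=2$ one always has $r_1\le r_0$. Since $f_*$ is then infinitely differentiable, further smoothness cannot improve the exponent for the class.

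## 6 Conclusion

For Hölder densities of order at most two, on the cube or under a moment condition, two exponents govern the worst-case convergence of continuous quasi-additive functionals. One is a statistical limit shared by all estimators. The other is a limit of the axioms. We have not determined the individual rates of the classical graphs when the second is the smaller, nor the exact rate of the $k$-MST when $k/n$ stays below one.

## A Appendix

*Proof of Lemma 3:* The dual $L^*(G)$ is the smaller of $L(G)$ and the minimal weight of a spanning tree on $G\cup\{\partial\}$, where the edge from $x$ to $\partial$ costs $\operatorname{dist}(x,\partial B_0)^\gamma$. Only the second case needs attention. Let $R$ be the set of neighbors of $\partial$ in a minimal such tree. Then $L(G)\le L^*(G)+L(R)$.

For distinct $x,y\in R$ we have $|x-y|\ge\operatorname{dist}(x,\partial B_0)$. Otherwise the edge from $x$ to $\partial$ could be replaced by the cheaper edge $xy$. A packing argument in dyadic layers shows that at most $Ct^{1-d}$ points of $R$ lie farther than $t$ from the boundary. Hence $R$ meets at most $Ct^{1-d}$ dyadic cubes of side $t$.

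Take a dyadic $s\asymp n^{-1/d}$. Choose a representative of $R$ in every occupied dyadic cube of side at least $s$. Join each representative to that of the parent cube, and join each point of $R$ to the representative of its smallest cube. This gives

$$L(R)\le C\sum_{s\le t\le1}t^{\gamma+1-d}+Cs^\gamma(s^{1-d}+W),$$

where $t$ is dyadic and $W$ counts the points of $\mathcal U_n$ within distance $s$ of the boundary.

The right side does not depend on $G$, and $EW\le Cs^{1-d}$. Its mean is $O(n^{\alpha-1/d})$, $O(\log n)$ or $O(1)$, according as $\gamma$ is below, equal to or above $d-1$. □

*Proof of Lemma 5:* (i) Condition on the number of points in $x+[-s,s]^d$ and apply (5). Together with the binomial variance, this gives $E\Delta(x,s)^2\le Cns^d$. The function $\Delta(x,s)$ increases with $s$. Apply Chebyshev's inequality at $s=2^{i+1}\sigma$ with threshold $yn(2^i\sigma)^{d+\eta}$, and sum over $i\ge0$.

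(ii) If $b=1$, put $W(t)=t$. If $b<1$, take the Weierstrass function

$$W(t)=\tfrac12\sum_{i\ge0}A^{-ib}\cos(A^it),$$

with $A$ large. It is $b$-Hölder and bounded by $1$.

Given an interval $I$ of length at most one, let $i$ be minimal with $2\pi A^{-i}\le|I|$. Then $I$ contains two consecutive multiples of $\pi A^{-i}$. Between them the $i$th term of the sum changes by $2A^{-ib}$. All other terms together change by at most

$$A^{-ib}\Big(\frac\pi{A^{1-b}-1}+\frac2{A^b-1}\Big)\le A^{-ib}.$$

So the oscillation of $W$ on $I$ is at least $c|I|^b$.

Let $f_*$ be proportional to $\chi(x)(2+W(x_1))$, where $\chi\ge0$ is smooth, supported in $B_0$, and equal to one on $B_{-1}$. A cube $Q\subseteq B_0$ meeting $B_{-2}$ contains a cube of side $s/8$ inside $B_{-1}$. Both inequalities follow. For $q=\infty$ one may instead use $\chi=1_{B_0}$, which makes $f_*$ bounded below on the cube. □
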